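# Sharp Bounds on Forgetting in Monotone Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constant factors, how slowly a neural net can forget independent unbiased patterns when each coupling is one bounded real variable updated by two continuous non-decreasing maps. Let $\rho(n)$ be the mean embedding strength of the pattern of age $n$, divided by the standard deviation of a coupling. We first assume that the two maps are weakly hyperbolic, as in Edalat's domain-theoretic framework. We show that $\rho$ then decays exponentially, at a rate at least proportional to $\rho(0)^4$, and that the exponent 4 is sharp. We then drop this assumption and prove that $\sum_n|\rho(n)|/\sqrt{n+1}$ is bounded by a universal constant. For both classes, matching constructions characterise the non-increasing sequences which $\rho$ can dominate.

## 1 Introduction

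Forgetful neural nets avoid the overloading of the Hopfield model by keeping their couplings bounded [13,10,2]. In [8], Edalat modelled a coupling by an iterated function system (IFS) acting on a probabilistic power domain. His algorithms require every branch of the IFS tree to shrink to a point [8, Proposition 2.4], a condition known as *weak hyperbolicity* [7]. The models he treats consist of two increasing maps, and they forget exponentially fast.

We ask how much better any two non-decreasing maps can do, with and without weak hyperbolicity. Patterns are independent and unbiased throughout. Performance is measured by the normalised embedding strength $\rho(n)$, defined in Section 2. For weakly hyperbolic pairs we show that, for some $\beta\in(0,1]$,

$$\sum_{n\ge0}\frac{\rho(n)^2\exp(\beta n)}{\sqrt{n+1}}\le C\sqrt\beta .$$

For all non-decreasing pairs we show that

$$\sum_{n\ge0}\frac{|\rho(n)|}{\sqrt{n+1}}\le 88 .$$

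Conversely, every non-negative non-increasing sequence satisfying either bound is dominated, up to a constant factor, by the $\rho$ of a pair in the corresponding class. In particular, outside the weakly hyperbolic class a single variable can achieve $\rho(n)\gtrsim n^{-1/2}(\ln n)^{-p}$ for every $p>1$, but not for $p=1$.

The closest earlier results are the following. The splitting theorem of Dubins and Freedman [6] gives some exponential rate for each weakly hyperbolic non-decreasing pair; see [4] for a related result on interval diffeomorphisms. These results do not bound the rate in terms of the strength of new patterns. Fusi and Abbott [9] analysed particular families of bounded one-variable couplings and concluded that better memory calls for a different kind of model. Benna and Fusi [3] obtained $\rho(n)$ of order $(n\ln K)^{-1/2}$ up to age $K$, using about $\ln K$ interacting variables per coupling. This meets the general bound $\sum\rho(n)^2\le1$, which comes from Parseval's identity (see, for example, [12]). The bounds in [11,15] depend on the number of states and give no restriction for a real variable. Our results show that one monotone variable can come within a factor $\sqrt{\ln K}$ of the Benna–Fusi curve, and no closer.

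## 2 Martingale Framework

In a forgetful net with $N$ neurons, the scaled coupling $x=NJ_{ij}$ starts at $0$. When a pattern $\mathbf X$ is learned, $x$ is replaced by $f_h(x)$, where $h=X_iX_j$ and $f_\pm(x)=\phi(x\pm\epsilon)$ for a continuous function $\phi$ [8, Equations (9) and (14)].

A *rule* consists of two continuous maps $f_\pm:I\to I$ of a compact interval, together with an invariant probability measure $\mu$ of the IFS $(I;f_+,f_-;1/2,1/2)$ with variance $\sigma^2>0$. For a word $w=i_1\ldots i_n$ of signs, put $f_w=f_{i_1}\circ\cdots\circ f_{i_n}$. We call the rule

(i) *monotone* if $f_+$ and $f_-$ are non-decreasing;

(ii) *weakly hyperbolic* if $\bigcap_n f_{i_1\ldots i_n}I$ is a singleton for every infinite sequence of signs;

(iii) *balanced* if $I=-I$, $f_-(-x)=-f_+(x)$, and the distribution of the coupling started at $0$ converges weakly to $\mu$.

Every non-decreasing $\phi$ with bounded couplings gives a monotone rule. In the other direction, every pair $f_\pm$ comes from a continuous $\phi$: take $2\epsilon>|I|$, put $\phi(x\pm\epsilon)=f_\pm(x)$, and interpolate. For our examples this $\phi$ is increasing on each of the intervals $I\pm\epsilon$, though not on the whole line.

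Let $h_0,h_1,\ldots$ be independent uniform signs, indexed by age, and let $y$ be independent of them with distribution $\mu$. Define

$$e(n)=\mathbf E\,[h_nf_{h_0\ldots h_n}(y)],\qquad \rho(n)=e(n)/\sigma .$$

For a balanced rule, the mean of the embedding strength of [8] at age $n$ tends to $(1-1/N)e(n)$ as learning proceeds. The aligned field $X_i\sum_{j\ne i}J_{ij}X_j$ of that pattern is a sum of $N-1$ independent terms, and its limiting signal-to-noise ratio is $\sqrt{N-1}\,\rho(n)/\sqrt{1-\rho(n)^2}$. Since the $h_n$ are orthonormal and have mean zero, every rule satisfies

$$\sum_n\rho(n)^2\le1. \tag{1}$$

A *profile* is a non-negative non-increasing sequence $r(0),r(1),\ldots$. Grouping the terms with $4^{j-1}<n+1\le4^j$ gives

$$\sum_{j\ge0}2^jr(4^j-1)\le\frac43\sum_{n\ge0}\frac{r(n)}{\sqrt{n+1}} . \tag{2}$$

We write $B_j=\{n: 4^j\le n+1<4^{j+1}\}$. The letters $c,C$ denote positive universal constants, which may change from line to line.

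We now attach a martingale to a monotone rule. It is the Siegmund dual [14], written in the coordinate supplied by $\mu$. A similar change of coordinate is used to remove drift in [5].

An *initial segment* is a downward closed subset $D\subseteq I$. Its preimages under $f_\pm$ are again initial segments. Let $R\subseteq[0,1]$ be the set of values $\mu(D)$, and put

$$a(\mu(D))=\tfrac12\big(\mu(f_-^{-1}D)-\mu(f_+^{-1}D)\big).$$

If $D\subseteq D'$ and $p_\pm=\mu(f_\pm^{-1}(D'\setminus D))$, then passing from $D$ to $D'$ changes the right side by $(p_--p_+)/2$. By invariance, it changes $\mu(D)$ by $(p_-+p_+)/2$. Hence $a$ is well defined and 1-Lipschitz on $R$, with $a(0)=a(1)=0$. Extend it to a 1-Lipschitz function on the line which vanishes outside $(0,1)$. We call $a$ the *step function* of the rule.

Invariance also gives $\mu(f_\pm^{-1}D)=u\mp a(u)$ for $u=\mu(D)$. Therefore $U_n=\mu(f_{h_0\ldots h_{n-1}}^{-1}D)$ is the martingale

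$$U_0=u,\qquad U_{n+1}=U_n-h_na(U_n), \tag{3}$$

and it stays in $R$. Its transition operator is $Qz(u)=\frac12[z(u+a(u))+z(u-a(u))]$. Taylor's formula gives

$$Qz(u)-z(u)=\frac12\int\big(|a(u)|-|u-v|\big)_+\,z''(v)\,dv . \tag{4}$$

Let $F$ be the distribution function of $\mu$ and $g$ its quantile function. The Stieltjes measure $dg$ on $(0,1)$ is the image under $F$ of Lebesgue measure on $\{0<F<1\}$. In particular it is carried by $R$.

**Proposition 2.1** *For a monotone rule, $e(n)=\int Q^na\,dg$.*

**Proof.** Every $x\in I$ equals $\max I-\int_I1_{x\le t}\,dt$. Given the signs, the probability that $f_{h_0\ldots h_n}(y)\le t$ is $U_{n+1}$, with $U_0=F(t)$. By (3), $\mathbf E[h_nU_{n+1}]=-Q^na(F(t))$. Integrate over $t$. ∎

There is a converse, which will produce all our monotone examples.

**Proposition 2.2** *Let $a$ be 1-Lipschitz on $[0,1]$ and positive on $(0,1)$, with $a(0)=0$ and $a(1-u)=a(u)$. Suppose that, for some $u_0\ge0$, the map $u\mapsto u-a(u)$ vanishes on $[0,u_0]$ and is strictly increasing on $[u_0,1]$. Let $g$ be continuous and strictly increasing on $[0,1]$, with $g(1-u)=-g(u)$. Then there is a balanced monotone rule with step function $a$ and quantile function $g$.*

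**Proof.** Let $G_+:[0,1]\to[u_0,1]$ be the inverse of $u-a(u)$, and put $G_-(x)=1-G_+(1-x)$. Both maps preserve $(0,1)$. For $0<x<1$ we have $G_\pm(x)\le u$ iff $x\le u\mp a(u)$. Hence Lebesgue measure is invariant, and the step function is $a$. Take $f_\pm=g\circ G_\pm\circ g^{-1}$, and let $\mu$ be the image of Lebesgue measure under $g$.

The bounded martingale (3) converges. Its steps tend to zero, so its limit is $0$ or $1$. Thus

$$\mathbf P\big(f_{h_0\ldots h_{n-1}}(0)\le g(u)\big)=\mathbf P(U_n\ge1/2)\to u,$$

and the rule is balanced. ∎

## 3 Weakly Hyperbolic Rules

Weak hyperbolicity is a topological condition and prescribes no rate of contraction. We show that it nevertheless forces the step function to be large everywhere once it is large somewhere. Put

$$A=\sup_{u\in R}|a(u)|\le\tfrac12,\qquad q(u)=u(1-u).$$

**Proposition 3.1** *For a weakly hyperbolic monotone rule, $A>0$ and $|a(v)|\ge\frac12Aq(v)$ for all $v\in R$.*

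**Proof.** By König's Lemma, the largest diameter of the sets $f_wI$ with $|w|=n$ tends to zero. These sets cover the support of $\mu$, which has at least two points. So there are two words of equal length with disjoint images. For any initial segment $D$, one of these images is contained in $D$ or is disjoint from it. It follows that $U_n$ almost surely reaches $\{0,1\}$. In particular, $a\neq0$ on the non-empty set $R\cap(0,1)$.

For a non-empty word $w$, the set $\bigcap_kf_w^kI$ is a singleton, so $f_w$ has a unique fixed point $p_w$. By continuity and monotonicity, $f_w(x)$ lies between $x$ and $p_w$ for every $x$. Hence

$$p_w\in D\ \Rightarrow\ f_w^{-1}D\supseteq D,\qquad\quad p_w\notin D\ \Rightarrow\ f_w^{-1}D\subseteq D .$$

Suppose $u=\mu(D)\in(0,1)$. Let $\tau$ be the first $n\ge1$ with $p_{h_0\ldots h_{n-1}}\notin D$, and put $\theta(D)=\mathbf P(\tau=\infty)$. Clearly $\theta(D)$ increases with $D$.

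We have $U_n\ge u$ for $n<\tau$, so $U_n\to1$ almost surely on $\{\tau=\infty\}$. On $\{\tau<\infty\}$ we have $u-|a(u)|\le U_\tau\le u$, because $v-|a(v)|$ is non-decreasing. With probability $1/2$ the first step goes to $u-|a(u)|$, and then $\tau=1$. Optional stopping gives

$$(1-u)\,\theta(D)=\mathbf E[u-U_\tau;\ \tau<\infty]\in\big[\tfrac12|a(u)|,\ |a(u)|\big].$$

Since $\theta$ is increasing, for $u\le v$ in $R\cap(0,1)$ we obtain

$$\frac{|a(u)|}{1-u}\le\frac{2|a(v)|}{1-v}.$$

Reflecting $I$ gives $|a(u)|/u\le2|a(v)|/v$ for $u\ge v$. In both cases $|a(u)|\le2|a(v)|/q(v)$. Take the supremum over $u$. ∎

For $0<\beta\le1$ and any sequence $r$, put

$$H_\beta(r)=\frac1{\sqrt\beta}\sum_{n\ge0}\frac{r(n)^2\exp(\beta n)}{\sqrt{n+1}} .$$

**Theorem 3.2** *For every weakly hyperbolic monotone rule there is $\beta\in(0,1]$ with $H_\beta(\rho)\le C$.*

**Proof.** We take $\beta=A^2/160$. We have $(\sqrt q)''=-\frac14q^{-3/2}$, and $q^{-3/2}$ is convex. Equation (4), Jensen's inequality and Proposition 3.1 give, on $R$,

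$$Q\sqrt q\ \le\ \sqrt q-\tfrac18a^2q^{-3/2}\ \le\ (1-A^2/32)\sqrt q ,$$

where $a^2q^{-3/2}$ is taken to be zero at $0$ and $1$. Start the martingale at $u\in R$, and put $\delta_n=\mathbf E[(a^2q^{-3/2})(U_n)]$. Telescoping the first inequality and iterating the second, we find

$$\sum_{k\ge n}\delta_k\le8\exp(-A^2n/32)\sqrt{q(u)} . \tag{5}$$

On $R$ we have $|a|\le A^{1/5}(a^2q^{-3/2})^{2/5}q^{3/5}$. Also $\mathbf Eq(U_n)\le q(u)$, by concavity. Hölder's inequality therefore gives

$$|Q^na(u)|\le A^{1/5}\delta_n^{2/5}q(u)^{3/5}.$$

Put $s_j=2^jA$. Square the last bound, sum over $B_j$, and use $\sum\delta_n^{4/5}\le|B_j|^{1/5}(\sum\delta_n)^{4/5}$ together with (5). The result is at most $C\exp(-s_j^2/40)\,s_j^{2/5}q(u)^{8/5}$. The same sum is also at most $3s_j^2$, since $|a|\le A$ on $R$. Considering $s_j\le1$ and $s_j>1$ separately, we get

$$\sum_{n\in B_j}(Q^na(u))^2\le C\exp(-s_j^2/40)\,\min\big\{s_j,\ s_j^{1/5}\min(u,1-u)^{4/5}\big\}^2 . \tag{6}$$

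Let $\Delta(t)=g(1-t)-g(t)$ for $0<t<1/2$, and $\Delta(t)=0$ for $t\ge1/2$. Then $\int\Delta^2\le2\sigma^2$. By Fubini's theorem, the integral of the minimum in (6) against $dg$ is $\frac45s_j^{1/5}\int_0^{s_j}t^{-1/5}\Delta(t)\,dt$. By the Cauchy–Schwarz inequality,

$$\Big(\int_0^{s}t^{-1/5}\Delta\,dt\Big)^2\le5s^{1/5}\int_0^st^{2/5}\Delta^2\,dt .$$

Proposition 2.1 and Minkowski's inequality now yield

$$\sum_{n\in B_j}e(n)^2\le C\exp(-s_j^2/40)\,s_j^{3/5}\int_0^{s_j}t^{2/5}\Delta^2\,dt .$$

For $n\in B_j$ we have $\beta n\le s_j^2/40$ and $(n+1)^{-1/2}\le A/s_j$. Hence

$$\sum_n\frac{e(n)^2\exp(\beta n)}{\sqrt{n+1}}\le CA\int t^{2/5}\Delta(t)^2\sum_{j:\,s_j>t}s_j^{-2/5}\,dt\le CA\sigma^2 .$$

Since $A=\sqrt{160\beta}$, the theorem follows. ∎

This bound is the only obstruction, up to a constant factor.

**Theorem 3.3** *Let $r$ be a profile with $H_\beta(r)\le1$ for some $\beta\in(0,1]$. Then there is a balanced, weakly hyperbolic monotone rule with $\rho(n)\ge c\,r(n)$ for all $n$.*

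**Proof.** Choose an integer $\ell\ge0$ such that $\eta=2^{-\ell-4}$ satisfies $\sqrt\beta/32<\eta\le\sqrt\beta/16$. Put

$$\alpha(u)=\eta(1+q(u)),\qquad a(u)=\min\{u,\ 1-u,\ \alpha(u)\},$$

so that $\eta\le\alpha\le5\eta/4$ on $[0,1]$. Proposition 2.2 applies, with $u_0$ the solution of $\alpha(u_0)=u_0$.

We first check weak hyperbolicity. In the metric $du/\alpha(u)$, the map $T(u)=u-a(u)$ stretches lengths by the factor $T'(u)\alpha(u)/\alpha(Tu)$. On $[u_0,1-u_0]$ this is

$$\frac{\alpha(u)-\alpha'(u)\alpha(u)}{\alpha(u-\alpha(u))},$$

which exceeds $1$ because $\alpha$ is strictly concave. On $[1-u_0,1]$ it is at least $8/5$. By compactness $G_+$ is a contraction in this metric, and by symmetry so is $G_-$. The rule is therefore weakly hyperbolic for every admissible $g$.

We now choose $g$. For $0\le j\le\ell$ let $s_j=2^{j+2}\eta\le1/4$. Let $g_j$ equal $-1$ on $[0,s_j]$, equal $0$ on $[2s_j,1/2]$, be linear in between, and satisfy $g_j(1-u)=-g_j(u)$. Put $r_0=r(0)$, $r_j=r(4^{j-1})$ for $j\ge1$, and

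$$g(u)=u-\tfrac12+\frac1\eta\sum_{j=0}^{\ell}r_jg_j(u).$$

We have $\int g_ig_j\le4\min(s_i,s_j)=4\sqrt{s_is_j}\,2^{-|i-j|/2}$. Applying (2) to $r^2$, we get

$$\sigma^2\le C+\frac C\eta\sum_j2^jr_j^2\le C+\frac{C\sqrt\beta}{\eta}\le C .$$

It remains to show that $e(n)\ge c\,r(n)$.

Suppose $n<4^\ell$, and let $j$ be least with $n<4^j$. The variance of $U_n$ is at most $(5\eta/4)^24^j=25s_j^2/256$. If $U_0=u\in[s_j,1-s_j]$, then with probability at least $1/2$ we have $|U_n-u|<s_j/2$, and so $a(U_n)\ge\eta$. Thus $Q^na\ge\eta/2$ on $[s_j,1-s_j]$. The measure $dg_j$ gives this interval mass $2$, and $Q^na\ge0$ everywhere. Hence $e(n)\ge r_j\ge r(n)$.

Suppose $n\ge4^\ell$, and write $S(u)=\sin\pi u$. On $[0,1]$ we have $a\ge\eta S$ and

$$QS=\cos(\pi a)\,S\ge\exp(-16\eta^2)\,S\ge\exp(-\beta/16)\,S .$$

The linear term of $g$ therefore gives $e(n)\ge(2\eta/\pi)\exp(-\beta n/16)$. On the other hand, the terms of $H_\beta(r)$ with index in $[n/2,n]$ show that

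$$r(n)^2\le\frac{2\sqrt\beta\,\exp(-\beta n/2)}{\sqrt{n+1}}\le1024\,\eta^2\exp(-\beta n/2).$$

So $e(n)\ge c\,r(n)$ in this range too. ∎

## 4 General Monotone Rules

Without weak hyperbolicity, the step function can be very small near the ends of the interval while remaining large in the middle. A single variable can then work on many time scales at once.

**Theorem 4.1** *Let $r$ be a profile with $\sum_nr(n)/\sqrt{n+1}\le1$. Then there is a balanced monotone rule with $\rho(n)\ge c\,r(n)$ for all $n$. Its maps are homeomorphisms of $[-1/2,1/2]$, and its limiting distribution is uniform.*

**Proof.** Put

$$t_j=2^jr(4^j-1),\qquad p_j=(2/3)^j+\sum_{i\ge0}(2/3)^{|i-j|}t_i,\qquad d_j=\frac{p_j}{2\sum_ip_i}.$$

By (2), $\sum p_j\le3+5\cdot\frac43<10$. Hence

$$\sum_jd_j=\tfrac12,\qquad d_j\ge\frac{t_j}{20},\qquad d_0\ge\frac1{20},\qquad\frac23\le\frac{d_{j+1}}{d_j}\le\frac32 .$$

Let $y_0=1/2$ and $y_{j+1}=y_j+d_j$. Define $a(y_j)=a_j=2^{-j-1}d_j$, interpolate linearly, and put $a(1)=0$ and $a(1-u)=a(u)$. Then $1/3\le a_{j+1}/a_j\le3/4$, so $a$ decreases on $[1/2,1]$ and is $\frac12$-Lipschitz. Apply Proposition 2.2 with $u_0=0$ and $g(u)=u-1/2$.

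Define $V$ on $(0,1)$ by $V''=a^{-2}$ and $V(1/2)=V'(1/2)=0$. The martingale started in $(0,1)$ stays there. Since $a(v)\ge a(u)/2$ for $|u-v|\le a(u)$, Equation (4) gives $QV\le V+2$. Also

$$V(y_{j+1})\ge\frac{d_j^2}{2a_j^2}=2\cdot4^j,\qquad V(y_1)\le\frac{d_0^2}{2a_1^2}\le18 .$$

Let $n\in B_j$ and $U_0=u$, with $|u-1/2|\le d_0$. Then $\mathbf EV(U_n)\le18+2n\le26\cdot4^j$, while $V(y_{j+4})\ge128\cdot4^j$. By Markov's inequality, $U_n\in[1-y_{j+4},y_{j+4}]$ with probability at least $1/2$. Therefore

$$Q^na(u)\ge\frac{a_{j+4}}2\ge\frac{a_j}{162}\ge\frac{r(n)}{6480}.$$

These values of $u$ form an interval of length at least $1/10$, and $\sigma<1$. Proposition 2.1 completes the proof. ∎

We now show that the hypothesis on $r$ is necessary. The idea is to compare the martingale with a diffusion. If $L=-a^2\,d^2/du^2$, then $\sum_nQ^na/\sqrt{n+1}$ resembles $L^{-1/2}a$, whose derivative is controlled in $L^2$ by the usual Riesz transform identity. A direct comparison fails, because the martingale can jump in one step to a point where $a$ is far smaller. We compensate with a weight $\omega$ which speeds up the diffusion at such points.

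Replacing $a$ by $|a|$ leaves $Q$ unchanged and can only increase $|Q^na|$, so we assume $a\ge0$. Fix an integer $M\ge1$ and $\delta>0$ with $(2M+1)\delta\le1/20$. Put

$$b=a+\delta,\qquad Y=[-M\delta,\,1+M\delta],\qquad k_u(v)=\big(b(u)-|u-v|\big)_+ .$$

Let $Q_b$ be the operator $Q$ with $b$ in place of $a$. Since $b$ is 1-Lipschitz,

$$k_u(v)\le b(v)\le2b(u)\qquad\text{whenever }|u-v|\le b(u). \tag{7}$$

Define

$$\omega(v)=\sup\Big\{\sqrt{b(u)/b(v)}\ :\ |u-v|<b(u)\Big\},\qquad dm=\frac{dv}{b(v)^2\omega(v)} .$$

The function $\omega$ is lower semicontinuous, and $1\le\omega\le\delta^{-1/2}$.

**Proposition 4.2** *We have $\int k_u\,dm\le4$ for every $u$, and $\int_Y\omega\,dv\le12$.*

**Proof.** If $k_u(v)=t>0$, then $b(v)^2\omega(v)\ge b(v)^{3/2}b(u)^{1/2}\ge t^{3/2}b(u)^{1/2}$. Hence

$$\int k_u\,dm\le2b(u)^{-1/2}\int_0^{b(u)}t^{-1/2}\,dt=4 .$$

For the second bound, let $\omega_1(v)$ be the supremum defining $\omega(v)$, restricted to $u\le v$. Put $v_{-1}=-(M+1)\delta$, $\lambda_i=b(v_i)$ and $v_{i+1}=v_i+\lambda_i$, so that $v_0$ is the left end of $Y$.

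Let $v\in[v_i,v_{i+1})$ with $i\ge0$, and let $u\le v<u+b(u)$. The map $u\mapsto u+b(u)$ is non-decreasing, so $u>v_{i-1}$. By (7), $b(u)\le2\max(\lambda_{i-1},\lambda_i)$ and $b(v)\ge v_{i+1}-v$. Therefore

$$\int_{v_i}^{v_{i+1}}\omega_1\,dv\le2\sqrt{2\lambda_i\max(\lambda_{i-1},\lambda_i)}\le2\sqrt2\,(\lambda_{i-1}+\lambda_i).$$

If $v_i\in Y$, then $v_{i+1}\le1+(M+1)\delta$. Summing over these $i$ gives $\int_Y\omega_1\le4\sqrt2(|Y|+\delta)$. The same bound holds for the supremum over $u\ge v$. Finally, $8\sqrt2\cdot\frac{21}{20}<12$. ∎

Let $Lz=-b^2\omega z''$, with zero boundary values on $Y$. The density of $m$ is bounded above and below. So $L$ is a positive invertible self-adjoint operator on $L^2(Y,m)$, with form domain $H_0^1(Y)$ and

$$\|L^{1/2}z\|_{L^2(m)}^2=\int_Y(z')^2\,dv .$$

For $0<\kappa\le1/8$, put $z_\kappa=(\kappa+L)^{-1}(b\omega)$.

**Proposition 4.3** *On $[0,1]$ we have $\ z_\kappa\ge\frac14\sum_{n<M}(1+8\kappa)^{-n-1}Q_b^nb$.*

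**Proof.** The function $z=z_\kappa$ has a Lipschitz derivative and satisfies

$$z''=\frac{\kappa z}{b^2\omega}-\frac1b$$

almost everywhere. It is non-negative, since on a component of $\{z<0\}$ it would be concave and vanish at both ends.

Suppose that $Y_u=[u-b(u),u+b(u)]$ is contained in $Y$, and let $Z$ be the maximum of $z$ on $Y_u$. By (4), (7) and Proposition 4.2,

$$Q_bz(u)-z(u)=\frac\kappa2\int k_uz\,dm-\frac12\int\frac{k_u}{b}\,dv\le2\kappa Z-\frac{b(u)}4 .$$

To bound $Z$, let $p$ solve $p''=-\kappa z/(b^2\omega)$ on $Y_u$, with zero boundary values. Then $p\ge0$, and (4) gives $p(u)=\frac\kappa2\int k_uz\,dm\le2\kappa Z$. The function $z+p$ is non-negative and concave on $Y_u$, so it is at most twice its value at the midpoint. Thus $Z\le2z(u)+4\kappa Z$, and hence $Z\le4z(u)$. We conclude that

$$(1+8\kappa)\,z(u)\ge\tfrac14b(u)+Q_bz(u).$$

The chain with steps $\pm b$, started in $[0,1]$, lies in $[-n\delta,1+n\delta]$ after $n$ steps. We may therefore iterate this inequality $M$ times and discard the non-negative remainder. ∎

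We can now prove the converse of Theorem 4.1.

**Theorem 4.4** *Every monotone rule satisfies*

$$\sum_{n\ge0}\frac{|\rho(n)|}{\sqrt{n+1}}\le88 .$$

**Proof.** Put $W=\int_0^{1/8}\kappa^{-1/2}z_\kappa\,d\kappa$; the integral converges in $H^1_0(Y)$. Since $\int_0^1t^{-1/2}\exp(-t)\,dt>\sqrt2$, we have

$$\int_0^{1/8}\frac{\kappa^{-1/2}\,d\kappa}{(1+8\kappa)^{n+1}}\ge\frac1{\sqrt{8(n+1)}}\int_0^1t^{-1/2}\exp(-t)\,dt\ge\frac1{2\sqrt{n+1}} .$$

Proposition 4.3 therefore gives

$$\sum_{n<M}\frac{Q_b^nb}{\sqrt{n+1}}\le8W\qquad\text{on }[0,1]. \tag{8}$$

For $\lambda>0$ we have $\int_0^\infty\kappa^{-1/2}(\kappa+\lambda)^{-1}d\kappa=\pi/\sqrt\lambda$. By the spectral theorem and Proposition 4.2,

$$\int_Y(W')^2\,dv=\|L^{1/2}W\|_{L^2(m)}^2\le\pi^2\|b\omega\|_{L^2(m)}^2=\pi^2\int_Y\omega\,dv\le12\pi^2 .$$

Subtract from $g$ its mean, and extend it to $Y$ by the constants $g(0+)$ and $g(1-)$. Integration by parts gives

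$$\int W\,dg=-\int_YW'g\,dv\le\pi\sqrt{12}\,\Big(\int_Yg^2\,dv\Big)^{1/2}.$$

Integrate (8) against $dg$, and let $\delta\to0$ with $M$ fixed. Then $Q_b^nb\to Q^na$ uniformly, and $\int_Yg^2\to\sigma^2$. By Proposition 2.1,

$$\sum_{n<M}\frac{|e(n)|}{\sqrt{n+1}}\le8\pi\sqrt{12}\,\sigma<88\,\sigma .$$

Finally let $M\to\infty$. ∎

## 5 Storage in Forgetful Nets

We end with three consequences. The first says that, within the framework of [8], a monotone rule which embeds new patterns strongly must lose old ones quickly.

**Corollary 5.1** *Every weakly hyperbolic monotone rule satisfies*

$$|\rho(n)|\le C\exp\big(-c\,|\rho(0)|^4\,n\big)\qquad(n\ge0).$$

*No such bound with universal constants holds if 4 is replaced by a smaller exponent.*

**Proof.** The individual terms in Theorem 3.2 give

$$\rho(0)^2\le C\sqrt\beta,\qquad\rho(n)^2\le C\sqrt{\beta(n+1)}\exp(-\beta n)\le C\exp(-\beta n/2), \tag{9}$$

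and the bound follows. For sharpness, let $r(0)=\beta^{1/4}$ and $r(n)=\sqrt\beta\exp(-\beta n)$ for $n\ge1$. Then $H_\beta(r)\le1+\sqrt\pi$. Theorem 3.3 gives a rule with $\rho(0)\ge c\beta^{1/4}$ whose exponential decay rate is at most $\beta$. Let $\beta\to0$. ∎

The second concerns one fixed rule used in nets of every size. Call age $n$ *detectable* in a net of $N$ neurons if $\sqrt N\rho(n)\ge1$.

**Corollary 5.2** *For a fixed weakly hyperbolic monotone rule, the largest detectable age is $O(\ln N)$. There is a fixed monotone rule for which, for all large $N$, every age up to $N/(\ln N)^p$ is detectable, if and only if $p>2$.*

**Proof.** The first statement follows from (9). If $p>2$, apply Theorem 4.1 to a multiple of $(n+1)^{-1/2}(\ln(n+2))^{-s}$ with $1<s<p/2$. If such a rule existed for some $p\le2$, then taking $N=\lceil2n(\ln n)^2\rceil$ would give $\rho(n)\ge c/(\sqrt n\ln n)$ for all large $n$. This contradicts Theorem 4.4. ∎

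The third compares the classes on the curve $n^{-1/2}$ of [3].

**Corollary 5.3** *For an integer $K\ge2$, let $\Lambda(K)$ be the supremum of $\min_{n<K}\sqrt{n+1}\,\rho(n)$ over a class of rules. Up to universal constant factors, it is as follows.*

| Class of rules | $\Lambda(K)$ |
|---|---|
| monotone and weakly hyperbolic | $(\ln K/K)^{1/4}$ |
| monotone | $1/\ln K$ |
| all | $1/\sqrt{\ln K}$ |

**Proof.** In the first class, suppose that a rule has minimum $\lambda\ge1/K$. By (9) at $n=K-1$, we have $K^{-3}\le C\exp(-\beta(K-1)/2)$, so $\beta\le C\ln K/K$. Then $\lambda\le\rho(0)\le C(\ln K/K)^{1/4}$.

Conversely, take $\beta=\ln K/(4K)$. By convexity $K^{n/K}\le n+1$ for $n<K$, so $\exp(\beta n)\le(n+1)^{1/4}$. Theorem 3.3 therefore applies to the profile equal to $c\beta^{1/4}(n+1)^{-1/2}$ for $n<K$ and zero afterwards.

The second row follows from Theorems 4.1 and 4.4.

In the third row, the upper bound is (1). For the lower bound, choose weights $w_n\in[(n+1)^{-1/2},\,2(n+1)^{-1/2}]$, $n<K$, such that the $2^K$ sums $\sum w_ni_n$ with $i_n=\pm1$ are distinct. Let $f_h$ send such a sum to $w_0h+\sum_{n\ge1}w_ni_{n-1}$, and interpolate linearly. The uniform measure on these sums is invariant. It gives $e(n)=w_n$ for $n<K$ and $\sigma^2\le4(1+\ln K)$. ∎

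These results concern signal-to-noise ratios; they do not analyse the retrieval dynamics of the net. The constructions use exact real couplings and unbiased patterns, so they leave intact the objections about fine tuning raised in [9]. We do not know whether Theorem 3.2 remains true for weakly hyperbolic rules on an interval which are not monotone.
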